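\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title[Jacobi processes of several sizes]{Jacobi processes of several truncation sizes and their smallest Markov extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

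\begin{document}

\begin{abstract}
Let $H$ be Brownian motion on $N\times N$ complex positive definite matrices and let $\pi_m$ denote the upper-left $m\times m$ corner. Auer, Demni and Gilliers proved that the eigenvalues of $\pi_m(H)\pi_m(H^{-1})$ solve a closed stochastic differential equation. We show that this fails for every collection of two or more sizes $m<N$, and we measure the failure exactly. The traces of these matrices, observed on an arbitrarily short time interval, almost surely determine $H(t)$ at each time of the interval, up to block-diagonal congruence, inversion and complex conjugation. As a consequence, the joint eigenvalue process is not Markov, even for two consecutive sizes. We identify its smallest Markov extension and compute the least dimension of a smooth closed system containing it. For the sizes $N/3$ and $2N/3$, there are $2N/3$ nontrivial eigenvalues and this dimension is $N^2/3+1$. The same results hold for square truncations of the unitary Brownian motion.
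\end{abstract}

\keywords{Non-compact Jacobi particle system; Hermitian Jacobi process; Markov functions; carr\'e du champ; Riemannian submersion.}
\maketitle

\section{Introduction}

\subsection{Jacobi processes built from truncations}
For an invertible $N\times N$ matrix $A$ and $1\leq m<N$, let $\pi_m(A)$ be its upper-left $m\times m$ corner and set
\begin{equation*}
J^{(m)}(A):=\pi_m(A)\,\pi_m(A^{-1}).
\end{equation*}
The matrix $J^{(m)}(A)-I_m$ has rank at most $\min(m,N-m)$, so at most this number of eigenvalues differ from one. We call these $\min(m,N-m)$ eigenvalues nontrivial.

When $A$ is a Brownian motion $U$ on the unitary group, $J^{(m)}(U)$ is a Hermitian Jacobi process and its eigenvalues form a diffusion \cite{Dou}. Auer, Demni and Gilliers \cite{ADG} took instead $A=H=GG^{\star}$, where $G$ is Brownian motion on $GL(N,\mathbb{C})$. They proved that the nontrivial eigenvalues of $J^{(m)}(H)$ again solve a closed stochastic differential equation (SDE), with one equation and one driving Brownian motion per eigenvalue \cite[Theorem 3.6 and Remark 3.3]{ADG}. This is the non-compact Jacobi particle system, which also governs the radial part of Brownian motion on a hyperbolic Grassmann manifold \cite{BDW}.

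A single matrix process thus carries $N-1$ Jacobi particle systems, one for each size. We ask to what extent the theorem of \cite{ADG} can be upgraded to a description of their joint evolution.

\subsection{Minors of the Hermitian Brownian motion}
The closest earlier results concern the corners of Dyson's Brownian motion. Adler, Nordenstam and van Moerbeke \cite{ANM} proved that the spectra of two consecutive corners form a diffusion, and that the spectra of three consecutive corners do not. Chapon and Defosseux \cite{CD} approached these facts through quantum random walks and exhibited larger families of invariants which are Markov. A Markov property also survives along space-like paths \cite{FF}. To our knowledge, these works do not determine how much has to be added to the eigenvalues once the Markov property is lost, and the joint evolution of the spectra of the matrices $J^{(m)}(H)$ has not been studied.

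\subsection{Our contributions}
Fix at least two sizes $1\leq m_1<\dots<m_{k-1}<N$. They cut an $N\times N$ matrix into $k\geq3$ diagonal blocks, of orders $n_1,\dots,n_k$. The spectra of the matrices $J^{(m_s)}(H)$ do not change if $H$ is inverted, is replaced by its complex conjugate, or is replaced by $\ell H\ell^{\star}$ with $\ell$ invertible and block-diagonal. Write $[H]$ for the class of $H$ under these operations.

Our main result is that the particle systems, viewed as paths, lose no other information. On every time interval of positive length, the $k-1$ real processes $\tr J^{(m_s)}(H)$ generate the same completed $\sigma$-field as $[H]$ (Theorem \ref{Reconstruction}). It follows that $[H]$ is the smallest Markov process containing the eigenvalues, and that the joint eigenvalue process is not Markov for any starting point (Corollary \ref{Markov}). In contrast with \cite{ANM}, this includes the case of two consecutive sizes.

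We then obtain a sharp lower bound (Theorem \ref{Lower}). The least dimension of a closed system of SDEs with smooth coefficients which contains the eigenvalues, in the local sense of Definition \ref{Closed}, is
\begin{equation}\label{Def-d}
d:=N^2-2\sum_{i=1}^k n_i^2+1+\sum_{i=1}^k(2n_i-N)_+^2 .
\end{equation}
Moreover, at least $d$ independent Brownian motions are needed to drive the eigenvalues, even if path dependence is allowed. The table compares $d$ with the number $\nu:=\sum_s\min(m_s,N-m_s)$ of nontrivial eigenvalues.
\begin{equation*}
\begin{array}{l|c|c}
\text{sizes}&\nu&d\\ \hline
m,\ m+1\quad(m+1\leq N/2)&2m+1&4m+1\\
N/3,\ 2N/3&2N/3&N^2/3+1\\
1,2,\dots,N-1&\lfloor N^2/4\rfloor&(N-1)^2
\end{array}
\end{equation*}
We prove the same statements for $U$, where congruence is replaced by left and right multiplication by block-diagonal unitary matrices.

The proof starts from the fact that a path reveals its quadratic variations, then the quadratic variations of these, and so on. This is an old device in the study of Brownian filtrations, see for instance \cite{Yor}. The difficulty is to show that the resulting functions separate almost all classes. We move this problem along geodesics to the tangent space at the identity, where it becomes a question about traces of closed walks on the blocks. This step is modelled on Molino's homothety lemma for singular Riemannian foliations \cite{Mol}. The link between algebras of functions and equidistant partitions was developed by Mendes and Radeschi \cite{MR}. Since our level sets are not known in advance to form a foliation, we prove what we need directly.

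Section 2 sets up the two models and computes the codimension of the classes. Section 3 introduces the algebra of iterated brackets and carries out the reduction to the tangent space. Section 4 solves the flat problem, and Section 5 proves the results stated above.

\section{Several truncations and their symmetries}

\subsection{The two models}
Throughout, $k\geq3$, $0=m_0<m_1<\dots<m_k=N$ and $n_i=m_i-m_{i-1}$. The $n_i\times n_j$ blocks of a matrix $X$ are denoted by $X_{ij}$, and $\|\cdot\|$ is the Frobenius norm. For $1\leq s\leq k-1$, let $P_s$ be the projection onto the first $m_s$ coordinates. We set
\begin{equation*}
K:=U(n_1)\times\dots\times U(n_k),\qquad \q:=\{X=X^{\star}:\ X_{ii}=0\text{ for all }i\}.
\end{equation*}
The letters $M$, $L$ and $\omega$ have one of the following two meanings.
\begin{itemize}
\item In the \emph{non-compact model}, $M$ is the cone of complex positive definite matrices with the metric $\tr(A^{-1}dA\,A^{-1}dA)$. The group $L=\prod_iGL(n_i,\mathbb{C})$ acts by $\ell\cdot A=\ell A\ell^{\star}$, and $\omega=1$.
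\item In the \emph{compact model}, $M=U(N)$ with the metric $\tr(dA^{\star}dA)$. The group $L=K\times K$ acts by $(\ell_1,\ell_2)\cdot A=\ell_1A\ell_2^{\star}$, and $\omega=\sqrt{-1}$.
\end{itemize}
In both cases, $M$ is a connected complete real-analytic Riemannian manifold of dimension $N^2$. Its geodesics through $I_N$ are the curves $u\mapsto e^{\omega uS}$ with $S$ Hermitian. We write $\Delta$ for its Laplacian and $\Gamma(f,g):=\langle\nabla f,\nabla g\rangle$.

Let $(A(t))_{t\geq0}$ be the diffusion with generator $\Delta/2$, started at an arbitrary point of $M$. Up to a linear change of time, it is $H$ in the first model and $U$ in the second. For $t>0$, the law of $A(t)$ has a positive density.

The action of $L$ is proper and isometric. The stabilizer of $I_N$ is $K$, acting by conjugation. The orbit $M_0$ of $I_N$ is the closed submanifold of block-diagonal elements of $M$, and its normal space at $I_N$ is $\omega\q$. Every point is joined to $M_0$ by a shortest geodesic, so the analytic map
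\begin{equation}\label{Normal}
L\times_K\q\longrightarrow M,\qquad(\ell,X)\longmapsto\ell\cdot e^{\omega X},
\end{equation}
between manifolds of equal dimension is onto. By the slice theorem, there is $r_0>0$ such that it maps $\{\|X\|<r_0\}$ diffeomorphically onto an open neighbourhood $\cT$ of $M_0$.

Inversion and complex conjugation are isometries of $M$ which normalize the action. We define
\begin{equation*}
[A]:=L\cdot\{A,\ A^{-1},\ \overline{A},\ \overline{A}^{-1}\}.
\end{equation*}
These classes are the closed orbits of a group of isometries, so they form a separable metric space. The spectrum of $J^{(m_s)}(A)$ is real and depends only on $[A]$. Indeed, $L$ acts on $J^{(m_s)}(A)$ by similarities, and inversion exchanges its two factors.

\subsection{The traces near the identity}
Put $\tau_s(A):=\tr J^{(m_s)}(A)=\tr(P_sAP_sA^{-1})$. For Hermitian $S$,
\begin{equation}\label{Taylor}
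\tau_s(e^{\omega S})=\sum_{p\geq0}\frac{\omega^p}{p!}\varphi_{s,p}(S),\qquad\varphi_{s,p}(S):=\tr\big(P_s\ad_S^p(P_s)\big).
\end{equation}
In particular, $\varphi_{s,1}=0$ and
\begin{equation}\label{Quadratic}
\varphi_{s,2}(S)=\|SP_s-P_sS\|^2=2\sum_{i\leq s<j}\|S_{ij}\|^2.
\end{equation}

\begin{lemma}\label{Rho}
The function $\rho:=\omega^2\sum_s(\tau_s-m_s)$ vanishes exactly on $M_0$, and
\begin{equation*}
\rho(e^{\omega S})=\sum_{i<j}(j-i)\|S_{ij}\|^2+O(\|S\|^3).
\end{equation*}
\end{lemma}
\begin{proof}
The expansion follows from \eqref{Taylor} and \eqref{Quadratic}. Now split $A$ into four blocks along $P_s$, with diagonal blocks $a,c$ and upper-right block $b$. In the compact model, $m_s-\tau_s=\|b\|^2$. In the non-compact model, the Schur complement formula gives $\tau_s=\tr(I_{m_s}-RR^{\star})^{-1}$, where $R=a^{-1/2}bc^{-1/2}$ is a strict contraction; see the proof of \cite[Lemma 3.2]{ADG}. In both cases $\omega^2(\tau_s-m_s)\geq0$, with equality if and only if $A$ commutes with $P_s$.
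\end{proof}

\subsection{Generic normal vectors}
Let $X\in\q$ and suppose that each block $X_{ij}$, $i\neq j$, has $\min(n_i,n_j)$ distinct positive singular values. Write its singular value decomposition as
\begin{equation}\label{SVD}
X_{ij}=\sum_{\alpha\in\cE_{ij}}\sigma_\alpha\,u_\alpha^i(u_\alpha^j)^{\star},\qquad u^i_\alpha\in\mathbb{C}^{n_i},\quad u^j_\alpha\in\mathbb{C}^{n_j}.
\end{equation}
Here $\cE_{ij}=\cE_{ji}$ is a set of \emph{labels} attached to the pair $\{i,j\}$, and $\cE$ will be the disjoint union of these sets. The two unit vectors of a label are unique up to a common phase.

Two labels are \emph{adjacent} if their pairs have exactly one index $j$ in common, and we then set $g_{\alpha\beta}:=(u^j_\alpha)^{\star}u^j_\beta$. A \emph{triangle} is a triple of pairwise adjacent labels. It is \emph{cyclic} if its pairs have the form $\{i,j\},\{j,l\},\{l,i\}$. Otherwise its three pairs have a common index, and we call it a \emph{star}. To a triangle we attach the Bargmann invariant
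\begin{equation*}
C_{\alpha\beta\gamma}:=g_{\alpha\beta}\,g_{\beta\gamma}\,g_{\gamma\alpha},
\end{equation*}
which does not depend on the phases. From now on, block indices $i,j,l,h$ which occur together are distinct. Statements involving four of them are void when $k=3$.

\begin{definition}\label{Generic}
The matrix $X\in\q$ is \emph{generic} if its singular values are as above and
\begin{itemize}
\item[(G1)] $C_{\alpha\beta\gamma}^2\notin\mathbb{R}$ for every cyclic triangle;
\item[(G2)] $\Re(C_{\alpha\beta\gamma}C_{\alpha\tilde\beta\tilde\gamma})\neq0$ for all $\alpha\in\cE_{ij}$, $\beta\in\cE_{jl}$, $\gamma\in\cE_{li}$, $\tilde\beta\in\cE_{jh}$, $\tilde\gamma\in\cE_{hi}$.
\end{itemize}
\end{definition}
Condition (G1) says that the real and imaginary parts of $C_{\alpha\beta\gamma}$ are both nonzero. It implies $g_{\alpha\beta}\neq0$ for all adjacent labels, since any two such labels belong to a cyclic triangle.

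\begin{proposition}\label{Dimension}
Almost every $X\in\q$ is generic. The smallest codimension of an $L$-orbit in $M$ is the number $d$ of \eqref{Def-d}, and it is attained on a dense open set. Moreover, $d>\nu$.
\end{proposition}
\begin{proof}
Take $X$ standard Gaussian. The condition on singular values holds almost surely. So does $g_{\alpha\beta}\neq0$, because the two vectors span independent uniformly distributed lines. Multiplying $X_{ij}$ by a unimodular number $z$, and $X_{ji}$ by $\bar z$, preserves the law of $X$. It multiplies $C_{\alpha\beta\gamma}^2$ and $C_{\alpha\beta\gamma}C_{\alpha\tilde\beta\tilde\gamma}$ by $z^2$, for labels placed as in (G2). Hence (G1) and (G2) hold almost surely.

An element of $K$ which fixes a generic $X$ multiplies the two vectors of each label $\alpha$ by a phase $z_\alpha$. These phases are all equal, since $g_{\alpha\beta}\neq0$ and the adjacency graph is connected. There is no constraint on the orthogonal complement of the vectors $u^i_\alpha$ in $\mathbb{C}^{n_i}$. These vectors span the range of the $n_i\times(N-n_i)$ matrix $(X_{ij})_{j\neq i}$, so the complement almost surely has dimension $(2n_i-N)_+$. The stabilizer therefore has dimension $1+\sum_i(2n_i-N)_+^2$. As $\dim\q=N^2-\sum_in_i^2$ and $\dim K=\sum_in_i^2$, almost every $K$-orbit in $\q$ has codimension $d$. By \eqref{Normal}, so does almost every $L$-orbit in $\cT$. The dimension of an orbit is the rank of a finite family of analytic vector fields, hence is maximal outside a proper analytic subset of $M$. This proves the second assertion.

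For the last one, let $n_j$ be a largest block order. Bound each term of $\nu$ by the size of the side which does not contain the block $j$. This gives $\nu\leq\sum_{i\neq j}|i-j|\,n_i$. Note also that $N-n_i-n_j\geq k-2$ for $i\neq j$. If $2n_j\geq N$, then
\begin{equation*}
d-1=2\sum_{i\neq j}n_i(N-n_i-n_j)\geq2(k-2)\sum_{i\neq j}n_i\geq\nu.
\end{equation*}
If $2n_j<N$, then
\begin{equation*}
d-1=\sum_{i=1}^kn_i(N-2n_i)\geq n_j+(k-2)\sum_{i\neq j}n_i\geq\nu,
\end{equation*}
because at most one index $i$ satisfies $|i-j|=k-1$.
\end{proof}

\section{The algebra of iterated brackets}

\begin{definition}
Let $\cR$ be the smallest unital real algebra of functions on $M$ which contains $\tau_1,\dots,\tau_{k-1}$ and is stable under $\Gamma$. Two points are \emph{equivalent}, written $A\sim A'$, if $f(A)=f(A')$ for every $f\in\cR$.
\end{definition}

The elements of $\cR$ are analytic, and they are constant on each class $[A]$. Let
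\begin{equation*}
\cH_A:=\{\nabla f(A):f\in\cR\},\qquad r:=\max_{A\in M}\dim\cH_A,\qquad\cU:=\{A:\dim\cH_A=r\}.
\end{equation*}
The complement of $\cU$ is a proper analytic subset, so $\cU$ is open, dense and of full measure. The Gram matrices of gradients of elements of $\cR$ have entries in $\cR$. Hence any point equivalent to a point of $\cU$ belongs to $\cU$.

\begin{lemma}\label{Submersion}
Let $A\in\cU$ and $A'\sim A$. Let $F=(f_1,\dots,f_r)\in\cR^r$ have independent gradients at $A$. There are arbitrarily small neighbourhoods $V$ of $A$ and $V'$ of $A'$, and a ball $B\subset\mathbb{R}^r$ with a Riemannian metric, such that:
\begin{itemize}
\item[(i)] $F:V\to B$ and $F:V'\to B$ are surjective Riemannian submersions, with horizontal spaces $\cH$;
\item[(ii)] any two points of $V\cup V'$ with the same image under $F$ are equivalent.
\end{itemize}
\end{lemma}
\begin{proof}
The matrix $\mathsf{G}:=(\Gamma(f_a,f_b))_{a,b}$ is invertible at $A$, hence at $A'$. Choose analytic charts $V$ and $V'$, each a product of $B$ with another ball, in which $F$ is the first projection. By maximality of $r$, the gradients of the $f_a$ span $\cH$ on $V\cup V'$. Thus each $f\in\cR$ equals $\hat f\circ F$ on $V$ and $\check f\circ F$ on $V'$, with $\hat f$ and $\check f$ analytic on $B$. The chain rule gives
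\begin{equation}\label{Chain}
(\partial_a\hat f)\circ F=\sum_b(\mathsf{G}^{-1})_{ab}\,\Gamma(f_b,f)\quad\text{on }V,
\end{equation}
and the same formula holds for $\check f$ on $V'$. The right-hand side is the quotient of an element of $\cR$ by $\det\mathsf{G}\in\cR$.

Since $A\sim A'$, the functions $\hat f$ and $\check f$ agree at $F(A)$ for all $f\in\cR$. If they agree to order $p$ there for all $f\in\cR$, then \eqref{Chain} shows that they agree to order $p+1$. Therefore $\hat f=\check f$, which is (ii). In particular, $\mathsf{G}$ is the same function of $F$ on $V$ and on $V'$. Taking $\mathsf{G}^{-1}$ as the metric of $B$ gives (i).
\end{proof}

We shall use the following fact from \cite{ON}: a geodesic which is horizontal for a Riemannian submersion at one point stays horizontal, and its projection is a geodesic.

\begin{lemma}\label{Homothety}
Let $X\in\q$, $A\in\cU\cap L\cdot e^{\omega X}$ and $A'\sim A$. There is $X'\in\q$ such that $\|X'\|=\|X\|$, $A'\in L\cdot e^{\omega X'}$ and
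\begin{equation*}
e^{\omega uX}\sim e^{\omega uX'}\quad\text{for all }u\in\mathbb{R}.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $A=e^{\omega X}$. Choose $F$ as in Lemma \ref{Submersion}. We first show that the velocity $v$ of $u\mapsto e^{\omega uX}$ at $u=1$ lies in $\cH_A$.

Define $S\in\q$ by $S_{ij}=X_{ij}/|i-j|$. As $\cU$ is dense, there are Hermitian matrices $S_n\to S$ such that $A_n:=e^{\omega S_n/n}\in\cU$. By Lemma \ref{Rho}, $n\nabla\rho(A_n)\to\omega X$ in the tangent bundle. Let $\zeta_n$ be the geodesic issued from $A_n$ with velocity $n\nabla\rho(A_n)\in\cH_{A_n}$. Lemma \ref{Submersion}, applied at $A_n$, shows that $\zeta_n$ is tangent to $\cH$ for small $u$. Hence the Gram determinant of the $r+1$ vectors
\begin{equation*}
\dot\zeta_n(u),\ \nabla f_1(\zeta_n(u)),\ \dots,\ \nabla f_r(\zeta_n(u))
\end{equation*}
vanishes for small $u$. It is analytic in $u$, so it vanishes at $u=1$. Letting $n\to\infty$, we find that $v,\nabla f_1(A),\dots,\nabla f_r(A)$ are linearly dependent. Thus $v=-\nabla f(A)$ for some $f\in\cR$.

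Let $\zeta$ and $\zeta'$ be the geodesics issued from $A$ and $A'$ with velocities $\nabla f(A)$ and $\nabla f(A')$, so that $\zeta(u)=e^{\omega(1-u)X}$. Both velocities are horizontal. They have the same image $(\Gamma(f_a,f))_a$ under $dF$, and so the same length. For small $u$, the two geodesics therefore have the same projection to $B$, which gives $\zeta(u)\sim\zeta'(u)$. By analyticity, this holds for all $u$.

In particular, $\rho(\zeta'(1))=\rho(I_N)=0$, so that $\zeta'(1)=\ell\cdot I_N$ for some $\ell\in L$. Since $f$ is invariant, $\zeta'$ is orthogonal to the $L$-orbit at $u=0$. It remains orthogonal to the orbits, because the inner product of a Killing field with the velocity of a geodesic is constant. Consequently $\zeta'(u)=\ell\cdot e^{\omega(1-u)X'}$ for some $X'\in\q$, and this $X'$ has the required properties.
\end{proof}

Let $\Gamma_0(f,g)$ denote the inner product of gradients on the Euclidean space $\q$. Lemma \ref{Homothety} allows us to replace $\Gamma$ by $\Gamma_0$ while keeping all the Taylor coefficients of the traces.

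\begin{proposition}\label{Flat-algebra}
There is an algebra $\cR_0$ of real polynomials on $\q$ such that:
\begin{itemize}
\item[(i)] $\cR_0$ is stable under $\Gamma_0$ and contains $\varphi_{s,p}$ for all $s$ and all even $p$;
\item[(ii)] if $\|X\|,\|X'\|<r_0$, $e^{\omega X}\in\cU$ and $e^{\omega X}\sim e^{\omega X'}$, then $f(X)=f(X')$ for all $f\in\cR_0$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\overline{\cR}$ be the algebra of $L$-invariant analytic functions on $\cT$ which take equal values at equivalent points of $\cT\cap\cU$. It contains the restrictions of the elements of $\cR$. It is also stable under $\Gamma$. Indeed, let $A\sim A'$ be in $\cT\cap\cU$. By Lemma \ref{Submersion}, any $f,g\in\overline{\cR}$ can be written as $\hat f\circ F$ and $\hat g\circ F$ on $V\cup V'$. Hence
\begin{equation*}
\Gamma(f,g)=\sum_{a,b}\big((\partial_a\hat f\,\partial_b\hat g)\circ F\big)\,\Gamma(f_a,f_b)
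\end{equation*}
takes the same value at $A$ and $A'$.

A $K$-invariant polynomial $f$ on $\q$ defines an invariant analytic function $f^{\sharp}$ on $\cT$, by $f^{\sharp}(\ell\cdot e^{\omega X})=f(X)$ for $\|X\|<r_0$. Let $\cR_0$ consist of those $f$ for which $f^{\sharp}\in\overline{\cR}$. Property (ii) is then clear.

We claim that for $f\in\overline{\cR}$, each homogeneous term of the Taylor series of $X\mapsto f(e^{\omega X})$ at $0$ belongs to $\cR_0$. Let $A\sim A'$ be in $\cT\cap\cU$, write $A\in L\cdot e^{\omega X}$ with $\|X\|<r_0$, and take $X'$ from Lemma \ref{Homothety}. As $\cU$ is open, $f(e^{\omega uX})=f(e^{\omega uX'})$ for $u$ near $1$. By analyticity, this holds for $|u|\leq1$. Comparing derivatives at $u=0$ proves the claim.

By \eqref{Taylor}, the claim gives $\varphi_{s,p}\in\cR_0$. It also shows that $\cR_0$ is graded. Finally, let $f,g\in\cR_0$ be homogeneous of degrees $p,p'\geq1$. Near $I_N$, use the chart $(D,X)\mapsto e^{\omega D/2}e^{\omega X}e^{\omega D/2}$, where $D$ is block-diagonal Hermitian and $X\in\q$. In this chart, $f^{\sharp}=f(X)$, $g^{\sharp}=g(X)$, and the metric at the origin is Euclidean. Therefore
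\begin{equation*}
\Gamma(f^{\sharp},g^{\sharp})(e^{\omega X})=\Gamma_0(f,g)(X)+O(\|X\|^{p+p'-1}),
\end{equation*}
and the claim yields $\Gamma_0(f,g)\in\cR_0$.
\end{proof}

\section{The flat picture}
In this section, we show that $\cR_0$ determines a generic element of $\q$ up to the action of $K$, a sign and complex conjugation. Only property (i) of Proposition \ref{Flat-algebra} is used.

\subsection{Traces of closed walks}
Set $Y_{ij}:=X_{ij}X_{ji}$ and $Z_{ijl}:=X_{ij}X_{jl}X_{li}$.

\begin{lemma}\label{List}
The algebra $\cR_0$ contains the polynomials
\begin{gather}
\tr Y_{ij}^p\quad(p\geq1),\qquad\tr(Y_{ij}Y_{il}),\qquad\|Z_{lij}\|^2,\qquad\Re\tr Z_{ijl}^2,\label{List3}\\
\Re\tr(Z_{ijl}Z_{ijh}),\qquad\Re\tr(Y_{ih}Y_{ij}Y_{il}),\qquad\Re\tr(Y_{ih}Z_{ijl}^2).\label{List4}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Separating the blocks.} Put $q_{ij}:=\|X_{ij}\|^2$ for $i<j$. Then $\Gamma_0(q_{ij},\cdot)$ is the Euler operator of the block $X_{ij}$. The vectors $(a_{ij})_{i<j}$ such that $\sum a_{ij}q_{ij}\in\cR_0$ therefore form an algebra for the pointwise product. By \eqref{Quadratic}, it contains the indicators of the sets $\{(i,j):i\leq s<j\}$. These indicators separate the pairs $(i,j)$ and have no common zero, so every $q_{ij}$ belongs to $\cR_0$.

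It follows that $\cR_0$ contains the multihomogeneous components of its elements with respect to the blocks. Write $\Gamma_0=\sum_{i<j}\Gamma_{ij}$, where $\Gamma_{ij}=\Gamma_{ji}$ only differentiates the block $X_{ij}=X_{ji}^{\star}$. For multihomogeneous $f$ and $g$, the nonzero terms $\Gamma_{ij}(f,g)$ have distinct multidegrees. Hence $\cR_0$ is stable under each $\Gamma_{ij}$.

\emph{Expanding the generators.} A closed walk of even length $p$ is a sequence $w=(i_b)_{b\in\mathbb{Z}/p\mathbb{Z}}$ of block indices with $i_b\neq i_{b+1}$. Put $X_w:=X_{i_0i_1}\cdots X_{i_{p-1}i_0}$, and let $\chi_b$ be $1$ if $i_b\leq s$ and $0$ otherwise. We have $\varphi_{s,p}(X)=\sum_a(-1)^a\binom pa\tr(P_sX^aP_sX^{p-a})$. Expanding in blocks and averaging over the rotations of a walk, we get
\begin{equation*}
\varphi_{s,p}=\sum_w\kappa_s(w)\Re\tr X_w,\qquad\kappa_s(w)=\frac1p\sum_{a=0}^p(-1)^a\binom pa\sum_{b\in\mathbb{Z}/p\mathbb{Z}}\chi_b\chi_{b+a}.
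\end{equation*}
The coefficient depends only on the word $\chi$, up to rotation and reversal. It equals $2^{p-2}$ for the alternating word, and the other values we need are
\begin{equation*}
\begin{array}{c|ccccc}
\chi&1000&1110&1100&100100&110110\\ \hline
\kappa_s&1/2&1/2&-1&-6&-6
\end{array}
\end{equation*}
For any closed walk, some $s$ makes $\chi$ nonconstant.

Taking the component of $\varphi_{s,2p}$ which involves a single block, we obtain $\tr Y_{ij}^p\in\cR_0$. A closed walk of length four is determined by its multidegree, up to rotation and reversal. All nonconstant words of length four have a nonzero coefficient, so
\begin{equation}\label{Four}
\tr(Y_{ij}Y_{il})\in\cR_0,\qquad\Re\tr(X_{ij}X_{jl}X_{lh}X_{hi})\in\cR_0.
\end{equation}

\emph{Longer walks.} The operator $\Gamma_{ij}(\tr(Y_{ij}Y_{il}),\cdot)$ preserves $\cR_0$, and it differentiates $X_{ij}$ in the direction $Y_{il}X_{ij}$. Applied to $\tr(Y_{ji}Y_{jl})=\|X_{ij}X_{jl}\|^2$, it gives $2\|Z_{lij}\|^2$.

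Consider next a closed walk which uses each side of the triangle $i,j,l$ exactly twice, and no other pair. Either it winds twice around the triangle, or, up to rotation, it goes around once and retraces its steps. For a suitable $s$, the corresponding component of $\varphi_{s,6}$ is thus $-36\Re\tr Z_{ijl}^2$ plus a linear combination of $\|Z_{ijl}\|^2$, $\|Z_{jli}\|^2$ and $\|Z_{lij}\|^2$. This completes \eqref{List3}.

Differentiating $X_{ij}$ in the direction $Y_{ih}X_{ij}$ turns $\tr(Y_{ij}Y_{il})$ and $\Re\tr Z_{ijl}^2$ into twice the last two polynomials of \eqref{List4}. Finally, by \eqref{Four}, the operator $2\Gamma_{lh}(\Re\tr(X_{lh}X_{hj}X_{ji}X_{il}),\cdot)$ preserves $\cR_0$. It differentiates $X_{lh}$ in the direction $X_{li}X_{ij}X_{jh}$, and so it turns $\Re\tr(X_{ij}X_{jl}X_{lh}X_{hi})$ into $\Re\tr(Z_{ijl}Z_{ijh})$.
\end{proof}

\subsection{Recovering the singular vectors}

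\begin{proposition}\label{Flat}
Let $X\in\q$ be generic, and let $X'\in\q$ satisfy $f(X')=f(X)$ for all $f\in\cR_0$. Then $X'$ is conjugate under $K$ to one of $X$, $-X$, $\overline{X}$, $-\overline{X}$.
\end{proposition}
\begin{proof}
Since $\tr Y_{ij}^p\in\cR_0$, the blocks $X_{ij}$ and $X'_{ij}$ have the same singular values. We decompose $X'$ as in \eqref{SVD}, with the same labels, and mark its data with a prime.

\emph{Step 1: the singular values become free parameters.} For $x\in\mathbb{R}^{\cE}$, let $X(x)$ and $X'(x)$ be obtained by replacing each $\sigma_\alpha$ by $x_\alpha$. We claim that
\begin{equation}\label{Free}
f(X(x))=f(X'(x)),\qquad f\in\cR_0,\quad x\in\mathbb{R}^{\cE}.
\end{equation}
The differences $f(X(x))-f(X'(x))$ form a vector space of polynomials in $x$ which all vanish at $\sigma$. Replacing $f$ by $\Gamma_0(\tr Y_{ij}^p,f)$ amounts to applying the vector field $p\sum_{\alpha\in\cE_{ij}}x_\alpha^{2p-1}\partial_\alpha$ to the difference. The singular values of a block are positive and distinct, so by Vandermonde's formula these fields span $\mathbb{R}^{\cE}$ at $\sigma$. If some difference were nonzero, we could take one of least vanishing order at $\sigma$, and one of the fields would lower this order. This proves \eqref{Free}.

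As $\tr(Y_{ij}Y_{il})$ equals $\sum_{\alpha\in\cE_{ij},\,\gamma\in\cE_{il}}x_\alpha^2x_\gamma^2|g_{\alpha\gamma}|^2$ at $X(x)$, we deduce that $|g'_{\alpha\gamma}|=|g_{\alpha\gamma}|$ for all adjacent labels.

\emph{Step 2: cyclic triangles.} Fix $\beta\in\cE_{jl}$ and $\gamma\in\cE_{li}$. Take $x_\beta=x_\gamma=1$, and let $x$ vanish on the rest of $\cE_{jl}\cup\cE_{li}$. At $X(x)$, the matrix $Z_{ijl}$ has rank at most one and trace $z=\sum_{\alpha\in\cE_{ij}}x_\alpha C_{\alpha\beta\gamma}$. Moreover,
\begin{equation*}
\Re\tr Z_{ijl}^2=\Re(z^2),\qquad|g_{\beta\gamma}|^2\,\|Z_{lij}\|^2=|z|^2.
\end{equation*}
By \eqref{Free}, the linear forms $\Re z$ and $\Im z$ in the variables $x_\alpha$ have the same squares for $X$ and $X'$. Hence
\begin{equation*}
\Re C'_{\alpha\beta\gamma}=\varepsilon\,\Re C_{\alpha\beta\gamma},\qquad\Im C'_{\alpha\beta\gamma}=\eta\,\Im C_{\alpha\beta\gamma},
\end{equation*}
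with signs $\varepsilon,\eta$ which do not depend on $\alpha$. They are uniquely defined by (G1). By symmetry, they do not depend on $\beta$ or $\gamma$ either, so they depend only on the set $\{i,j,l\}$.

Let $\tilde\varepsilon,\tilde\eta$ be the signs of $\{i,j,h\}$. Choose labels as in (G2), let $x$ be their indicator, and put $C=C_{\alpha\beta\gamma}$, $\tilde C=C_{\alpha\tilde\beta\tilde\gamma}$. Then $\tr(Z_{ijl}Z_{ijh})=C\tilde C$ at $X(x)$, and \eqref{Free} gives
\begin{equation*}
(1-\varepsilon\tilde\varepsilon)\,\Re C\,\Re\tilde C=(1-\eta\tilde\eta)\,\Im C\,\Im\tilde C.
\end{equation*}
By (G1), the two factors in parentheses are both zero or both equal to two. The second case means $\Re(C\tilde C)=0$, which (G2) excludes. Any two sets of three indices are linked by changing one index at a time, so the signs are the same for all cyclic triangles.

The polynomials of Lemma \ref{List} are unchanged by a global sign and by complex conjugation. We may therefore replace $X'$ by one of $\pm X'$, $\pm\overline{X'}$ and keep \eqref{Free} for these polynomials. After doing so, $C'=C$ on all cyclic triangles.

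\emph{Step 3: stars.} Let $\delta\in\cE_{ih}$, $\alpha\in\cE_{ij}$ and $\gamma\in\cE_{il}$. Pick any $\beta\in\cE_{jl}$ and let $x$ be the indicator of these four labels. At $X(x)$,
\begin{equation*}
\tr(Y_{ih}Y_{ij}Y_{il})=C_{\delta\alpha\gamma},\qquad|g_{\alpha\gamma}|^2\,\tr(Y_{ih}Z_{ijl}^2)=C_{\delta\alpha\gamma}\,C_{\alpha\beta\gamma}^2.
\end{equation*}
Thus $y:=C'_{\delta\alpha\gamma}-C_{\delta\alpha\gamma}$ satisfies $\Re y=\Re(yC_{\alpha\beta\gamma}^2)=0$. By (G1), $y=0$.

\emph{Step 4: phases.} Choose one representative label for each pair. List the representatives first, in the order $12,13,23,14,24,34,\dots$, and then the other labels in any order. For every label except the first, the earlier neighbours form a nonempty connected graph. Indeed, consider the representative of $ij$ with $i<j$. Its earlier neighbours are the representatives of the pairs $il$ with $l<j$, which are pairwise adjacent, and those of the pairs $lj$ with $l<i$, each of which is adjacent to that of $il$. For any other label of $\cE_{ij}$, the neighbouring representatives all come earlier and form a connected graph, and every further neighbour is adjacent to one of them.

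Suppose that $g'=g$ between the labels preceding $\alpha$. If $\beta$ and $\gamma$ are adjacent earlier neighbours of $\alpha$, the equality $C'_{\alpha\beta\gamma}=C_{\alpha\beta\gamma}$ shows that the unimodular numbers $g'_{\alpha\beta}/g_{\alpha\beta}$ and $g'_{\alpha\gamma}/g_{\alpha\gamma}$ coincide. This ratio is therefore the same for all earlier neighbours. We make it equal to one by changing the phase of the label $\alpha$ in $X'$. By induction, $g'=g$ on all adjacent labels.

For each $i$, the families $(u^i_\alpha)_\alpha$ and $(u'^{\,i}_\alpha)_\alpha$ now have the same Gram matrix. Some element of $U(n_i)$ maps the first onto the second, and the resulting element of $K$ conjugates $X$ to $X'$.
\end{proof}

\section{Reconstruction and lower bounds}
All statements of this section hold in both models, for any $k\geq3$, any block orders and any starting point.

\subsection{Reconstruction from the traces}

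\begin{proposition}\label{Separation}
There is a set $\Omega\subset M$ of full measure such that $A\in\Omega$ and $A'\sim A$ imply $A'\in[A]$. Moreover, $r=d$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the set of points of $\cU$ which lie in $L\cdot e^{\omega X}$ for some generic $X$. The map \eqref{Normal} is onto and sends null sets to null sets, so $\Omega$ has full measure by Proposition \ref{Dimension}.

Let $A\in\Omega$ and $A'\sim A$, and take $X'$ from Lemma \ref{Homothety}. Some $r$ elements of $\cR$ have independent gradients at $e^{\omega X}$. Their Gram determinant at $e^{\omega uX}$ is analytic in $u$, so there is $u>0$ with $u\|X\|<r_0$ and $e^{\omega uX}\in\cU$. Propositions \ref{Flat-algebra} and \ref{Flat}, applied to $uX$ and $uX'$, show that $X'$ is $K$-conjugate to one of $\pm X$, $\pm\overline{X}$. Hence $A'\in[A]$.

The space $\cH_A$ is orthogonal to the orbit of $A$, and $\cU$ meets orbits of codimension $d$. Thus $r\leq d$. Conversely, let $A\in\Omega$. By Lemma \ref{Submersion}, the points equivalent to $A$ contain a submanifold of codimension $r$. It is covered by four orbits, each of codimension at least $d$, so $r\geq d$.
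\end{proof}

\begin{theorem}\label{Reconstruction}
For every interval $\mathcal{I}\subset[0,\infty)$ of positive length,
\begin{equation*}
\sigma\big(\tr J^{(m_s)}(A(t)):\ t\in\mathcal{I},\ 1\leq s\leq k-1\big)=\sigma\big([A(t)]:\ t\in\mathcal{I}\big)
\end{equation*}
up to null sets.
\end{theorem}
\begin{proof}
The traces are continuous functions of the class, which gives one inclusion. Let $\mathcal{G}$ be the completion of the left-hand side. The smooth functions $f$ such that $f(A(t))$ is $\mathcal{G}$-measurable for all $t\in\mathcal{I}$ form an algebra containing the $\tau_s$. Let $f$ and $g$ belong to it. For $[t,t']\subset\mathcal{I}$, the bracket
\begin{equation*}
\langle f(A),g(A)\rangle_{t'}-\langle f(A),g(A)\rangle_t=\int_t^{t'}\Gamma(f,g)(A(u))\,du
\end{equation*}
is a limit in probability of sums of products of increments, so it is $\mathcal{G}$-measurable. The integrand is continuous, hence $\Gamma(f,g)$ also belongs to the algebra. This algebra therefore contains $\cR$.

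A countable spanning set of $\cR$ defines a continuous map from the space of classes to $\mathbb{R}^{\mathbb{N}}$. Take a $\sigma$-compact set $\Omega'\subset\Omega$ of full measure. By Proposition \ref{Separation}, the map is injective on the classes meeting $\Omega'$. These classes form a $\sigma$-compact set, so the inverse map is Borel. For $t>0$, we have $A(t)\in\Omega'$ almost surely, while $A(0)$ is deterministic. Thus $[A(t)]$ is $\mathcal{G}$-measurable for all $t\in\mathcal{I}$.
\end{proof}

\subsection{The smallest Markov extension}
We call a process Markov if its past and future are conditionally independent given its present. No homogeneity in time is required.

\begin{corollary}\label{Markov}
\begin{itemize}
\item[(i)] The process $[A]$ is Markov. Let $\xi$ be any Markov process on the same probability space such that the traces $\tau_s(A(t))$ are measurable functions of $\xi(t)$ for every $t$. Then $[A(t)]$ is almost surely a measurable function of $\xi(t)$, for every $t$.
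\item[(ii)] The joint eigenvalue process of $J^{(m_1)}(A),\dots,J^{(m_{k-1})}(A)$ is not Markov.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The heat kernel is invariant under isometries, so $[A]$ is Markov. Let $t>0$ and let $E$ be an event of $\sigma([A(t)])$. Apply Theorem \ref{Reconstruction} to $[0,t]$ and to $[t,\infty)$. Up to null sets, $E$ belongs both to the past and to the future of $\xi$. Conditional independence gives $\mathbb{P}(E\mid\xi(t))=\mathbb{P}(E\mid\xi(t))^2$, whence $\mathbf{1}_E=\mathbb{P}(E\mid\xi(t))$ almost surely.

(ii) The joint spectrum carries the same information as the analytic map $\Sigma:M\to\mathbb{R}^\nu$ with components $\tr\,(J^{(m_s)})^p$, $1\leq p\leq\min(m_s,N-m_s)$. By Proposition \ref{Separation}, some $F\in\cR^d$ has rank $d$ on a dense open set. Suppose that $\Sigma(A)$ is Markov. By (i) and the positivity of the heat kernel, $F$ is almost everywhere a Borel function of $\Sigma$. Choose an open set on which $F$ has rank $d$ and $\Sigma$ has constant rank. Fubini's theorem and the continuity of $F$ show that $F$ is constant on the local fibres of $\Sigma$ there. Hence $d\leq\nu$, which contradicts Proposition \ref{Dimension}.
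\end{proof}

\subsection{The size of a closed system}

\begin{definition}\label{Closed}
A \emph{closed system of dimension $e$} is a smooth map $\Psi=(\Psi_1,\dots,\Psi_e)$ on a nonempty open set $O\subset M$ such that the following are smooth functions of $\Psi$: each $\Delta\Psi_a$, each $\Gamma(\Psi_a,\Psi_b)$, and the coefficients of the characteristic polynomials of $J^{(m_1)},\dots,J^{(m_{k-1})}$.
\end{definition}
By It\^o's formula, $\Psi(A(t))$ then obeys an autonomous SDE while $A(t)$ stays in $O$, and it determines the eigenvalues. For a single size $m$, the result of \cite{ADG} provides such a system of dimension $\min(m,N-m)$.

\begin{theorem}\label{Lower}
Let $d$ be given by \eqref{Def-d}.
\begin{itemize}
\item[(i)] The least dimension of a closed system is exactly $d$.
\item[(ii)] Let $W$ be a standard $e$-dimensional Brownian motion, adapted to a filtration in which $A$ is a Brownian motion on $M$. If the traces $\tau_s(A)$ are adapted to the completed filtration of $W$, then $e\geq d$.
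\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\Psi$ be a closed system. The smooth functions of $\Psi$ form an algebra which contains the $\tau_s$ and is stable under $\Gamma$ by the chain rule. It thus contains the restriction of $\cR$ to $O$. At a point of $O\cap\cU$, the span of the $e$ gradients $\nabla\Psi_a$ contains $\cH$, so $e\geq r=d$.

Conversely, choose a point of $\cU$ near which all orbits have codimension $d$, and take $F\in\cR^d$ and $V$ as in the proof of Lemma \ref{Submersion}. On $V$, the kernel of $dF$ contains the tangent space of the orbit and has the same dimension. The fibres of $F$ in $V$ are connected, so every smooth $L$-invariant function is a smooth function of $F$ on $V$. With $\Psi=F$, all the functions listed in Definition \ref{Closed} are $L$-invariant. Hence $F$ is a closed system of dimension $d$.

(ii) Keep the same $F=(f_1,\dots,f_d)$. The functions $f_a$ and $\Delta f_a$ are constant on classes. By Theorem \ref{Reconstruction}, the continuous local martingales
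\begin{equation*}
f_a(A(t))-\frac12\int_0^t\Delta f_a(A(u))\,du,\qquad1\leq a\leq d,
\end{equation*}
are adapted to the filtration of $W$. They are therefore local martingales in that filtration, and are represented by stochastic integrals against $W$. So the density $\mathsf{G}(A(t))$ of their bracket matrix has rank at most $e$, almost surely for almost every $t$. But $\det\mathsf{G}$ is a nonzero analytic function, so $\mathsf{G}(A(t))$ almost surely has rank $d$ for each $t>0$.
\end{proof}

\begin{remark}
For $N=3$ in the non-compact model, the reconstruction can be written out. Put $\lambda_i=A_{ii}(A^{-1})_{ii}$, so that $\tau_1=\lambda_1$ and $\tau_2=1+\lambda_3$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of $\lambda_1,\lambda_2,\lambda_3$. Set $v(A)=A_{11}A_{22}A_{33}/\det A$ and $w=v(A)+v(A^{-1})$. A direct computation gives
\begin{equation*}
\Gamma(\tau_1,\tau_2)=2\lambda_1\lambda_3-w,\qquad\Gamma(w,w)=6w^2-2e_1w-2e_2-6e_3,\qquad v(A)v(A^{-1})=e_3.
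\end{equation*}
The first bracket reveals $w$, and the second one reveals $\lambda_2$. We then know $v(A)$, up to exchanging $A$ and $A^{-1}$. After normalizing the diagonal of $A$ to one, we have $|A_{ij}|^2=1-\lambda_l/v(A)$, and $\det A=1/v(A)$ gives $\Re(A_{12}A_{23}A_{31})$. Thus two one-particle Jacobi processes reveal the $d=4$ quantities $\lambda_1,\lambda_2,\lambda_3,w$, and these determine $[A]$.
\end{remark}

\end{document}
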